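# One Dataset Defeats Every Robust Loss Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for training with outliers weight each sample by a decreasing function of its loss. Talak et al. (2025) describe these weights by a *robust loss kernel* and retune the kernel during training. We ask how much such a method can guarantee for linear classifiers under uniform label noise.

First, for every number of classes $K\ge3$ and every noise rate $0<\lambda<1/2$, we construct one linearly separable dataset on which all these methods fail together. Starting from zero, every iterate has accuracy at most $1/(K-1)+\epsilon$. This holds even if an oracle that knows the clean labels picks a new kernel at each step.

Secondly, we show that the bound is nearly exact. A fixed kernel always reaches accuracy $1/K$. For three classes the best guarantee tends to $1/2$ as $\lambda\downarrow0$, and for two classes it is $1$.

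## 1 Introduction

Mislabeled samples tend to have large losses. Robust training exploits this by replacing the objective $\sum_i f_i(w)$ with $\sum_i\sigma(f_i(w))$, where $\sigma$ is concave. A gradient step then reads

$$
w_{t+1}=w_t-\eta\sum_i\sigma'(f_i(w_t))\,\nabla f_i(w_t).\tag{1}
$$

Talak et al. (2025) observe that the M-estimators of robotics and many noise-tolerant losses of deep learning have this form. Their Adaptive Alternation Algorithm (AAA) also changes $\sigma$ as training proceeds. They analyze it under Polyak–Łojasiewicz and gradient-alignment assumptions, and leave open how convergence depends on the outlier fraction $\lambda$.

This framework leaves two design choices: the kernel, and the rule that updates it. One may hope that good choices tolerate some positive $\lambda$, at least when the model is linear, the clean data are separable, and labels are flipped uniformly at random.

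The classical obstruction in this setting is due to Long and Servedio (2010). It concerns convex losses, and its dataset is chosen after the loss. It therefore does not apply to a non-convex loss that adapts to the data. We give an obstruction that does.

### 1.1 Contribution

1. For $K\ge3$ and $0<\lambda<1/2$, we construct a separable dataset with $K+4$ points, for a model with two parameters. No sequence of kernels and bounded steps, started from zero, raises the accuracy above $1/(K-1)+\epsilon$ (Theorem 3). The bound holds at every iterate, so early stopping does not help.

2. We extend the bound to sampled training sets and large minibatches (Corollary 4), and separately to the standard softmax layer (Corollary 5).

3. We determine the best guaranteed accuracy of the whole framework to within $1/(K(K-1))$. We determine it exactly for two classes, and for three classes in the limit of small noise (Theorem 7).

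### 1.2 Organization

Section 2 recalls robust loss kernels, and Section 3 defines the class of algorithms. Section 4 builds the dataset, and Section 5 states the results. Section 6 covers related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Background: Kernels and Adaptive Reweighting

Talak et al. call a concave function $\sigma$ a *robust loss kernel* if $\sigma'(f)\to1$ as $f\downarrow0$ and $\sigma'(f)\to0$ as $f\to\infty$. Examples are the truncated kernel $\min\{f,1\}$, the Geman–McClure kernel $f/(1+f)$, and the mean error kernel $1-e^{-f}$.

AAA uses the scaled kernel $\sigma_c(f)=c\,\sigma(f/c)$. It chooses $c$ so that the weights $\sigma_c'(f_i)$ have a prescribed average. It then freezes the weights, takes $T$ gradient steps, and repeats.

Our lower bound uses only one property of these weights: they are a nonnegative, nonincreasing function of the losses at a recent iterate.

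## 3 Problem Statement

A *dataset* is a finite list of points. Point $i$ has a mass $\mu_i>0$, a clean label $y_i\in[K]$, and one feature vector $x_{ij}\in\mathbb R^d$ for each class $j$. The masses sum to one and $\|x_{ij}\|\le1$. The logits, probabilities and cross-entropy losses are

$$
a_{ij}(w)=\langle w,x_{ij}\rangle,\qquad p_{ij}=\frac{e^{a_{ij}}}{\sum_l e^{a_{il}}},\qquad f_{ij}=-\log p_{ij}.
$$

The standard softmax layer $x\mapsto Wx$ is the special case $x_{ij}=e_j\otimes x_i$.

The *accuracy* $\mathrm{acc}(w)$ is the mass of the points whose clean label has the strictly largest logit. The dataset is *separable* if some $w^*$ has accuracy one.

Under uniform noise of rate $\lambda$, the *sample* $(i,j)$, meaning point $i$ with observed label $j$, has frequency $\mu_i\pi_{y_ij}$. Here

$$
\pi_{yy}=\pi_+:=1-\lambda,\qquad \pi_{yj}=\pi_-:=\frac{\lambda}{K-1}\quad(j\ne y).
$$

**Definition 1 (Reweighted Descent).** Fix a step bound $M>0$ and a delay $T\ge0$. A *reweighted descent* is a sequence with $w_0=0$, $\|w_{t+1}-w_t\|\le M$, and

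$$
w_{t+1}=w_t-\sum_{i,j}\omega^t_{ij}\;u_t\big(f_{ij}(w_{t'})\big)\,\nabla f_{ij}(w_t).\tag{2}
$$

Here $\max\{0,t-T\}\le t'\le t$, and $u_t$ is any nonnegative nonincreasing function. The descent is *exact* if $\omega^t_{ij}=\mu_i\pi_{y_ij}$. It is *$\delta$-approximate* if these agree within a factor $1\pm\delta$.

The functions $u_t$ may depend on anything, including the clean labels. Taking $u_t=\eta_t\sigma'_{c_t}$ gives AAA with any kernel, any parameter update rule and any bounded step sizes. The definition also covers gradient implementations of graduated non-convexity (Yang et al., 2020), trimmed loss minimization (Shen and Sanghavi, 2019) and self-paced learning (Kumar et al., 2010), provided equal losses receive equal weights.

We study the best accuracy that this class can guarantee:

$$
\mathcal A(K,\lambda)=\inf_{\text{separable datasets}}\ \ \sup_{\text{exact reweighted descents}}\ \ \sup_t\ \mathrm{acc}(w_t).
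$$

## 4 A Universal Hard Dataset

Let $K\ge3$, $k=K-1$ and $0<\lambda<1/2$. Then

$$
\pi_+>\tfrac12,\qquad \pi_+>2\pi_-,\qquad \pi_++\pi_->K\pi_-.\tag{3}
$$

Fix $\kappa$ and $b\in(\frac12,1)$, depending only on $K$ and $\lambda$, such that

$$
2\pi_-<\kappa<b\,\pi_+.\tag{4}
$$

We choose, in this order, a large integer $m$, a small $\theta>0$ and a large $L$. Put $\alpha=\theta^2/m$ and $\xi=e^{-2L}$. We write the model weights as $w=(s,L^{-3}r)$, and set

$$
\hat s=s+L^{-3}(r-s).
$$

We specify each point by its logits, which are linear in $w$ and so determine its features. The logits have the form $(g,0,\dots,0,h)$. We call the labels $2,\dots,k$ the *middle labels*.

| Point | Clean label | Mass | $g$ | $h$ |
|---|---|---|---|---|
| $G$ | $1$ | $\theta L^{-3}$ | $L^3s$ | $L^3s-L^5r$ |
| $P$ | $1$ | $1/(1+\theta)$ | $(1+\theta)s$ | $-Lr$ |
| $A$ | $1$ | $1$ | $s$ | $-Lr$ |
| $B_1$ | $1$ | $m+1$ | $\alpha s$ | $-Lr$ |
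| $B_y$, $2\le y\le k$ | $y$ | $m$ | $\alpha s$ | $-Lr$ |
| $A^\circ$ | $K$ | $\kappa L^{-3}/\pi_-$ | $\hat s$ | $-L^2s+\frac32L^{-3}r$ |
| $B^\circ$ | $K$ | $\kappa' L^{-3}/\pi_-$ | $\alpha\hat s$ | $-L^2s+\frac32\alpha L^{-3}r$ |

There is one exception to this form: for $2\le y\le k$, the logit of class $y$ at $B_y$ is $\xi(r-s)$ instead of $0$.

To define $\kappa'$, let $n_j$ be the total frequency of observed label $j$ among $B_1,\dots,B_k$. Then $n_2=\dots=n_k$ and $n_1-n_2=\pi_+-\pi_-$. We take $\kappa'=(n_1+n_2)/2$, so that

$$
n_2<\kappa'<n_1\le m+1.\tag{5}
$$

We normalize the masses and rescale the features at the end of the proof. We call $A^\circ$ and $B^\circ$ the *shadows* of their partners $A$ and $B_1,\dots,B_k$. All other points are *ordinary*.

**How the construction works.** The separators lie very close to the positive $r$-axis. Away from that axis, in the positive quadrant, every $B_y$ is assigned to class 1. These points carry almost all the mass. The main task is therefore to keep the iterates from crossing the diagonal $r=s$.

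Just below the diagonal, a shadow has almost the same losses as its partner on labels $1,\dots,k$, but it pushes across the diagonal in the opposite direction. By (4) and (5), the partner is stronger on label 1 and the shadow is stronger on the middle labels. In both cases the stronger sample pushes inward. It also has the smaller loss, so it receives at least as much weight.

The shadow's clean label would help the learner. However, its loss exceeds that of some mislabeled samples that push inward much harder. The mechanism thus needs three roles: a predicted class, a middle class and a hidden clean class. The points $G$, $P$, $A$ and $A^\circ$ close the region from below and guide every trajectory from the origin into it.

## 5 Theoretical Analysis

### 5.1 Barriers That No Kernel Can Cross

A *selection at $\tilde w$* is a nonempty set of samples of the form $\{(i,j):p_{ij}(\tilde w)\ge q\}$. The weights in (2) are a nonnegative combination of indicators of selections at $w_{t'}$. Hence every step $(\Delta s,\Delta r)$ is a nonnegative combination of vectors $(S,Z)$, where

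$$
S=-\sum_{\text{selected}}\omega_{ij}\,\partial_s f_{ij}(w),\qquad Z=-L^6\sum_{\text{selected}}\omega_{ij}\,\partial_r f_{ij}(w).\tag{6}
$$

A homogeneous linear inequality that holds for all selections therefore holds for all kernels. Put $s_0=\theta L^{-3}$ and $\tau=(1-b)\theta/2$.

**Lemma 2 (Barriers).** *For small enough $\theta$ there is $R\ge1$, independent of $L$, such that the following holds for large $L$ and then small $\delta$. Let $w$ and $\tilde w$ have nonnegative coordinates $(s,r)$ that differ by at most $\delta$. Let the frequencies be $\delta$-approximate. Then every selection at $\tilde w$ satisfies, at $w$:*

- *(a) If $s\le s_0$ and $r\le\theta$, then $Z\le L^9S$.*
- *(b) If $r\le\theta L^{-5}$, then $Z\ge0$.*
- *(c) If $s\le\theta$ and $\tau/4\le r\le\theta$, then $Z\le RS$. If also $s\ge\tau/(4R)$, then $Z\le bS$.*
- *(d) If $s\ge\theta$ and $-2\tau\le r-s\le-\tau$, then $Z\le S$.*

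### 5.2 The Lower Bound

The barriers enclose a region that contains the origin and no good classifier.

**Theorem 3 (Failure of All Reweighting Rules).** *Let $K\ge3$, $0<\lambda<1/2$ and $\epsilon>0$, and fix $M$ and $T$. There are a separable dataset, with $d=2$ and $K+4$ points, and a number $\delta>0$ such that every $\delta$-approximate reweighted descent satisfies*

$$
\mathrm{acc}(w_t)\le\frac1{K-1}+\epsilon\qquad\text{for all }t\ge0.
$$

*The dataset depends on $M$ and $T$ only through a common rescaling of its features.*

**Corollary 4 (Sampled Data).** *For this dataset there are $C,c>0$ with the following properties. If a training set of $n$ independent noisy samples is used in full at every step, then the bound holds for all $t$ with probability at least $1-Ce^{-cn}$. If each step uses a fresh batch of $n$ samples, then it holds for the first $N$ steps with probability at least $1-CNe^{-cn}$.*

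**Corollary 5 (Softmax Layer).** *For exact reweighted descents, the bound of Theorem 3 also holds for the standard softmax layer, with or without an intercept, on a separable dataset in $\mathbb R^{2K}$ with balanced classes.*

**Remark 6 (Convergence and the Outlier Fraction).** On clean separable data, gradient descent on the cross-entropy reaches accuracy one. Theorem 3 shows that, with three or more classes, the outlier fraction that the framework can tolerate on all separable data is zero.

Our data do not satisfy the hypotheses of the convergence theorems of Talak et al., since the cross-entropy is not globally Polyak–Łojasiewicz. Theorem 3 shows that no improvement of the kernel or the update rule can extend such theorems to all separable problems.

The learning problem itself is easy. With known $\lambda$, backward loss correction (Natarajan et al., 2013; Patrini et al., 2017) recovers the clean gradient from the exact frequencies. It uses negative coefficients, which (2) does not allow.

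### 5.3 What Reweighting Can Guarantee

**Theorem 7 (Value of the Framework).** *For $0<\lambda<1/2$,*

$$
\mathcal A(2,\lambda)=1,\qquad\text{and}\qquad \frac1K\le\mathcal A(K,\lambda)\le\frac1{K-1}\quad\text{for }K\ge3.
$$

*Moreover, $\mathcal A(3,\lambda)\to1/2$ as $\lambda\downarrow0$. Each of these guarantees is approached by gradient descent with a fixed kernel that does not depend on the dataset.*

**Remark 8 (The Worst-Case Value of Adaptivity).** The guarantee $1/K$ comes from the fixed mean error kernel. Arbitrary adaptation, even with access to the clean labels, improves it by at most $1/(K(K-1))$. With ten classes, the best guaranteed accuracy lies between $1/10$ and $1/9$ at every noise rate in $(0,1/2)$.

## 6 Related Work

### 6.1 Lower Bounds under Label Noise

Long and Servedio (2010) show that each convex potential has a separable binary dataset on which its noisy minimizer is no better than a coin. We borrow two ideas from their example. One is to put much of the mass on points of small norm. The other is to let flipped copies of large-margin points supply a restoring force.

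Van Rooyen et al. (2015) propose the noise-robust unhinged loss, and also illustrate the possible failure of two non-convex losses. Long and Servedio (2021) show that the unhinged loss can be inaccurate even on clean data. They ask about the trade-off between robustness and accuracy, including in the multiclass setting. Mansour et al. (2022) extend the convex lower bound to asymmetric proper losses with their canonical links, and stress the role of the linear model.

*These results fix the loss. Theorem 3 fixes the dataset and covers every sequence of kernels at once, through a mechanism that has no binary counterpart.*

### 6.2 Guarantees for Reweighting and Loss Correction

Bhatia et al. (2015) and Shen and Sanghavi (2019) prove recovery by trimming in regression models with regular designs. Haddock et al. (2026) analyze stochastic gradient descent with a quantile filter on the losses. Ghosh et al. (2017) show that the mean absolute error is noise-tolerant, which is a statement about global minimizers rather than trajectories.

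For two classes, Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) learn large-margin halfspaces under the harder Massart noise. Binary learnability is thus known. Our binary kernel is a bounded version of the corrected loss of Natarajan et al. (2013), and its analysis uses the classical perceptron argument.

*We include these guarantees to show that the lower bound cannot be improved much.*

## 7 Conclusion

With three or more classes, weighting samples by their losses cannot guarantee much more than random guessing, however small the positive noise rate. A guarantee for all separable data must use more than the ranking of the losses, or change the update (2).

The result has limits. It is a worst-case statement, and the margin of our dataset is very small. It does not cover momentum, weight decay, preconditioning or small batches, and Corollary 5 relies on exact symmetry. The exact value of $\mathcal A(K,\lambda)$ between $1/K$ and $1/(K-1)$ remains open.

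## Appendix A: Proof of Lemma 2

**Conventions.** Positive constants $c$, and the constants in $O(\cdot)$, depend only on $K$ and $\lambda$. Constants $C$ may also depend on $m$ and $\theta$, but not on $L$. Terms $o(1)$ vanish as $L\to\infty$, uniformly over the region and selections considered.

A sample *outranks* another if its probability at $\tilde w$ is at least as large. It is then selected whenever the other is. In ranking arguments, $(s,r)$ denotes the coordinates of $\tilde w$. Contributions are evaluated at $w$.

Dropping the point's index from $a$ and $p$, the sample $(i,j)$ contributes

$$
\omega_{ij}\Big(\partial_sa_j-\sum_lp_l\,\partial_sa_l\Big)
$$

to $S$. Its contribution to $Z$ is the same expression with $L^6\partial_r$ in place of $\partial_s$.

We compute with exact frequencies. Each estimate below has slack independent of $w$, or compares terms up to factors $1+o(1)$, or uses only the signs of individual terms. It therefore survives factors $1\pm\delta$, since $\delta$ is chosen after $L$.

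### A.1 Two Ranking Facts

We use the identity

$$
1/p_{G1}=1+(k-1)e^{-L^3s}+e^{-L^5r}.
$$

**(R1)** *If $0\le s\le L^{-3}$ and $0\le r\le1$, then $(G,1)$ outranks every sample.*

Class 1 has the largest logit at $G$. On this range, $1/p_{G1}$ decreases in $s$ at rate at least $L^3/e$. For any other point, $1/\max_jp_j=\sum_le^{a_l-\max a}$ is $O(L^2)$-Lipschitz in $s$. It thus suffices to show that this sum is at least $k+e^{-L^5r}$ at $s=0$.

- For $P$, $A$ and $B_y$, the sum is at least $e^{-\xi r}(k+e^{-Lr})\ge k+e^{-Lr}-K\xi r$. This suffices because $e^{-Lr}-e^{-L^5r}\ge e^{-L}r/2$.
- For a shadow, the sum is at least $K-2KL^{-3}r$. This suffices because $1-e^{-L^5r}\ge r/2$.

**(R2)** *If $s\ge0$ and $0\le r\le L^{-5}$, then $(G,1)$ outranks every sample whose observed label is not 1.*

By (R1) we may assume $s\ge L^{-3}\ge r$. At any point other than $G$, the logits of classes $2,\dots,K$ are then nonpositive, and $\sum_le^{a_l}\ge k+e^{-L^2s}$. For $B_y$ this uses $e^{\alpha s}+e^{-\xi s}\ge2$. The samples in question therefore have probability at most $1/(k+e^{-L^2s})$. On the other hand,

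$$
1/p_{G1}\le2+(k-1)e^{-L^3s}\le k+e^{-L^3s}.
$$

### A.2 Parts (a) and (b)

Let $z$ be the sum of $\pi_{1j}$ over the selected samples $(G,j)$. If $(G,1)$ is selected, then $z\ge\pi_+$. If another sample of $G$ is also selected, then $z\ge\pi_++\pi_-$.

**Part (a).** By (R1), $(G,1)$ is selected. The middle labels of $G$ have equal probabilities, so they are selected together. Hence $G$ contributes

$$
\theta(k-1)\big(p_2z-\pi_-\mathbf 1\{\text{middle labels selected}\}\big)
$$

to $S$. Since $p_2\ge e^{-\theta}/K$, this is at least $c\theta$ for small $\theta$, by (3).

At $P$ and at $A$, label 1 outranks the other labels. Each of these points therefore contributes zero or at least $\pi_+-p_1$. This is positive because $p_1\le\frac12+o(1)$. The points $B_y$ contribute $O(\theta^2)+o(1)$, and the shadows contribute $o(1)$. After decreasing $c$, we get

$$
S\ge c\theta.\tag{7}
$$

Since $|Z|\le CL^8$, part (a) follows.

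**Part (b).** Suppose first that $(G,1)$ is selected. Then $G$ contributes

$$
\theta L^8\big(p_Kz-\pi_-\mathbf 1\{(G,K)\text{ selected}\}\big)\ge c\theta L^8
$$

to $Z$, by (3) and $p_K\ge e^{-\theta}/K$. The other points contribute at most $CL^7$ in absolute value.

Otherwise, by (R2), only label-1 samples of the other points are selected. Each of them contributes a nonnegative amount:

- For $P$, $A$ and $B_1$, it is a positive multiple of $Lp_K$.
- For $B_y$ with $y\ge2$, it is a positive multiple of $Lp_K-\xi p_y$, and $p_y\le2p_K$.
- For a shadow, it is a positive multiple of $1-p_1-\frac32p_K=(k-1)p_2-\frac12p_K$, and $p_K\le2p_2$.

### A.3 Estimates for Parts (c) and (d)

In these regions and their $\delta$-neighborhoods we have $r\ge\tau/8$, $s\le Cr$ and $|r-s|\le1$. Every ordinary point therefore has $e^h\le e^{-L\tau/8}$. Both this quantity and $\xi$ are smaller than any fixed negative power of $L$.

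For an ordinary point, let $I$ be its mass times $\partial_sg$. Thus $I=\theta$ for $G$, $I=1$ for $P$ and $A$, and $I=O(\theta^2)$ for $B_y$. If its clean label is $y$, its samples contribute as follows.

| Observed label | To $S$ | To $Z$ |
|---|---|---|
| $1$ | $I\pi_{y1}(1-p_1)(1+o(1))$ | $o(1)\,(1-p_1)$ |
| middle $j$ | $-I\pi_{yj}\,p_1(1+o(1))$ | $o(1)\,p_1$ |
| $K$ | at most $C$ in absolute value | at most $-cL^7$ |

Each shadow sample contributes $o(1)$ to $S$, and at most $C$ in absolute value to $Z$.

If an ordinary sample with label $K$ is selected, then $Z\le-cL^7+C$ and $|S|\le C$. All the inequalities in (c) and (d) then hold for large $L$. From now on we assume that no such sample is selected. In particular $Z\le C$.

**(R3)** *If $s$ is at least a positive constant independent of $L$, then no shadow sample with label $K$ is selected.*

Indeed, such a sample has probability at most $e^{-L^2s/2}$. The unselected sample $(A,K)$ has probability at least $e^{-Lr-s}/K$, which is larger because $r\le s+1$.

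For such $s$, the shadows also have exponentially small $e^h$. Up to factors $1+o(1)$, the point $A^\circ$ then contributes

$$
\kappa(1-p_1)\ \text{ for label 1},\qquad -\kappa\,p_1\ \text{ for each middle label},\tag{8}
$$

both to $Z$ and to $Z-S$. The same holds for $B^\circ$, with $\alpha\kappa'$ in place of $\kappa$.

### A.4 Part (c)

If $s\le s_0$, then (7) holds. Suppose now that $s\ge s_0$, so that the first coordinate of $\tilde w$ is at least $s_0/2$.

*Ranking.* We claim that $(P,1)$ outranks every sample except $(G,1)$. The terms $e^h$ and $\xi$ are negligible compared with $\alpha s_0$. Hence ordinary label-1 samples have probability above $1/k$, and all other ordinary samples have probability below $1/k$. Also $(P,1)$ outranks $(A,1)$ and every $(B_y,1)$, because its $g$ is larger by at least $\theta s_0/2$.

For the shadows there are two cases.

- If $s\ge2L^{-3}/\theta$, then $h<0$ and $0\le g\le(1+\theta/2)s$. All their probabilities are then below $p_{P1}$.
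- If $s<2L^{-3}/\theta$, then all their logits are $o(1)$. All their probabilities are then $1/K+o(1)<1/k$.

This proves the claim.

*Contributions.* If only $(G,1)$ is selected, then $S>0$ and $Z=o(S)$, so both inequalities hold. Otherwise $(P,1)$ is selected. Put $\rho=1-1/k$. At $P$ and $A$ we have $p_1=1/k+O(\theta)$. Up to $O(\theta)$, each of them contributes $\pi_+\rho$ to $S$ through label 1, and $-\pi_-\rho$ through its middle labels together.

- If the middle labels of $P$ are not selected, then $P$ gives $\pi_+\rho$ and $A$ gives a nonnegative amount.
- If they are selected, then so is $(A,1)$. The two points give at least $2(\pi_+-\pi_-)\rho\ge\pi_+\rho$, by (3).

All remaining points contribute $O(\theta)+o(1)$. Hence, for large $L$,

$$
S\ge\pi_+\rho-O(\theta).\tag{9}
$$

In particular (7) holds here too. Since $Z\le C$, we obtain $Z\le RS$ with $R=\max\{1,C/(c\theta)\}$, which is independent of $L$.

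Finally, let $s\ge\tau/(4R)$, a threshold that exceeds $s_0$ for large $L$. By (R3) and (8), $Z\le\kappa\rho+O(\theta)$. Together with (4) and (9), this gives $Z\le bS$ for small $\theta$.

### A.5 Part (d)

By (R3), no sample with label $K$ is selected.

*Ranking.* At $\tilde w$ we have $0<\hat s\le s-\tau L^{-3}/2$. For every point and middle label $j$,

$$
1/p_1-1=(k-1)e^{-g},\qquad 1/p_j=e^g+k-1,
$$

up to relative errors that are exponentially small in $L$, uniformly in $s$. Lowering $g$ by $\alpha\tau L^{-3}/2$ changes both expressions by a relative amount of at least $L^{-3}/C$. We conclude that:

- on label 1, every partner outranks its shadow;
- on each middle label, every shadow outranks its partners, and $A^\circ$ also outranks $P$ and $G$.

*Contributions.* At $w$ we have $|\hat s-s|\le2\tau L^{-3}$. A shadow and its partners therefore have the same $p_1$, and the same $1-p_1$, up to factors $1+o(1)$. We omit these factors and bound $Z-S$ one label at a time.

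On label 1, every ordinary sample contributes a negative amount. If $(A^\circ,1)$ is selected, then so is $(A,1)$, and together they give $(\kappa-\pi_+)(1-p_1)<0$. If $(B^\circ,1)$ is selected, then so are all $(B_y,1)$, and together they give $\alpha(\kappa'-n_1)(1-p_1)<0$.

On a middle label $j$, the shadows contribute negative amounts. If some $(B_y,j)$ is selected, then so is $(B^\circ,j)$. These samples together give at most $\alpha(n_2-\kappa')p_1<0$.

If one of $(A,j)$, $(P,j)$, $(G,j)$ is selected, then so is $(A^\circ,j)$. These samples together give at most

$$
\pi_-\,(p_{A1}+p_{P1}+\theta\,p_{G1})-\kappa\,p_{A1}.\tag{10}
$$

The logarithm of $e^g/(e^g+k-1)$ has derivative at most $ke^{-g}$. Hence $\log(p_{P1}/p_{A1})\le k\theta se^{-s}\le k\theta$. Also $p_{G1}\le1\le Kp_{A1}$. So (10) is at most $(2\pi_--\kappa+O(\theta))\,p_{A1}$, which is negative by (4).

Summing over the labels gives $Z\le S$. ∎

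## Appendix B: Proof of Theorem 3

Normalizing the masses only rescales $u_t$. Multiplying all features by $\gamma>0$ turns a descent $w_t$ for the new dataset into a descent $\gamma w_t$ for the old one. We take $\gamma$ so small that the features lie in the unit ball and any $T+1$ consecutive steps change $s$ and $r$ by at most $\delta$. Lemma 2 then applies with $w=w_t$ and $\tilde w=w_{t'}$, as long as the iterates stay in the nonnegative quadrant.

**Separability.** Take $r=1$ and a sufficiently small $s>0$. At $G$, $P$, $A$ and $B_1$ we have $g>\max\{0,h\}$. At the shadows we have $h>g>0$. At $B_y$ with $y\ge2$ we have $\xi(1-s)>\alpha s>0>h$. So every point is classified correctly.

**An invariant region.** Define

$$
H_0=\{r\le\tau/2+Rs\},\qquad H_1=\{r\le\tau+bs\},\qquad H_2=\{r\le s-\tau\},
$$

$$
\Omega=\{0\le r\le L^9s\}\cap\big((H_0\cap H_1)\cup H_2\big).
$$

The boundaries of $H_1$ and $H_2$ meet at $s=\theta$. The origin lies in $\Omega$. Assume that all iterates up to $w_t$ lie in $\Omega$, and let $(s,r)$ be the coordinates of $w_t$. For small $\delta$, one step cannot use up any of the fixed slacks below.

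1. *Suppose $s\le\theta$.* Then $w_t\in H_0\cap H_1$ and $r\le\theta$. If $r<\tau/4$, both constraints have slack at least $\tau/4$. Otherwise Lemma 2(c) preserves $H_0$, and it preserves $H_1$ when $s\ge\tau/(4R)$. When $s<\tau/(4R)$, we have $r\le3\tau/4$, so $H_1$ has slack at least $\tau/4$.

2. *Suppose $s>\theta$.* Then $w_t\in H_2$. Either this constraint has slack more than $\tau$, or Lemma 2(d) preserves it.

3. *The constraint $r\ge0$.* Either it has slack more than $\theta L^{-5}$, or Lemma 2(b) preserves it.

4. *The constraint $r\le L^9s$.* If $s\le s_0$, Lemma 2(a) preserves it. Otherwise the new iterate has $s\ge s_0/2$. By items 1 and 2, it also has $r\le\tau+s\le L^9s$.

Hence every iterate lies in $\Omega$.

**Accuracy.** At the origin all logits tie, so the accuracy is zero. Elsewhere in $\Omega$ we have $s>0$ and $\xi(r-s)\le\xi L^9s<\alpha s$. Thus $B_2,\dots,B_k$ are misclassified. They have mass $(k-1)m$, out of a total of at most $km+4$. Therefore

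$$
\mathrm{acc}(w_t)\le\frac{m+4}{km+4}\le\frac1k+\epsilon
$$

once $m\ge2/\epsilon$. ∎

## Appendix C: Proofs of Corollaries 4 and 5

**Corollary 4.** There are finitely many samples, each with positive frequency. By Hoeffding's inequality, the empirical frequencies of $n$ independent draws are $\delta$-approximate with probability at least $1-Ce^{-cn}$. Apply Theorem 3, using a union bound over the batches for the second claim. ∎

**Corollary 5.** Write the logit vector of point $i$ as $w^{(1)}v_i^{(1)}+w^{(2)}v_i^{(2)}$, with $v_i^{(1)},v_i^{(2)}\in\mathbb R^K$. Subtracting their means changes no probability, so we take both vectors to have mean zero.

For every permutation $\Gamma$ of the classes, include the input $(\Gamma v_i^{(1)},\Gamma v_i^{(2)})\in\mathbb R^{2K}$ with label $\Gamma(y_i)$ and mass $\mu_i/K!$. The classes are then balanced.

Let $\Pi$ be the projection onto mean-zero vectors. At $W=(w^{(1)}\Pi,\,w^{(2)}\Pi)$, each copy has the permuted logits of its original. So the new dataset is separable, $W$ has the same accuracy as $w$, and corresponding samples have equal losses.

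For mean-zero vectors $z$ and $v$,

$$
\frac1{K!}\sum_\Gamma\Gamma zv^\top\Gamma^\top=\frac{\langle z,v\rangle}{K-1}\,\Pi,\qquad \sum_\Gamma\Gamma z=0.
$$

The first identity holds because the average commutes with all permutations, annihilates the all-ones vector, and has trace $\langle z,v\rangle$.

Apply these identities with $z=e_j-p_i$. By induction, an exact reweighted descent from zero keeps $W$ in the form above and keeps the intercept at zero. Moreover, $w$ follows (2) with $u_t/(K-1)$ in place of $u_t$, and its steps are no longer than those of $W$. Theorem 3 now applies, after a further rescaling of the inputs if needed. ∎

## Appendix D: Proof of Theorem 7

The upper bounds for $K\ge3$ follow from Theorem 3. For the guarantees, let $v\in C^1[0,1]$ be positive, with $p\,v(p)$ nondecreasing. Put

$$
V(p)=\int_0^pv,\qquad \sigma(f)=\frac{V(1)-V(e^{-f})}{v(1)}.
$$

Then $\sigma'(f)=p\,v(p)/v(1)$ at $p=e^{-f}$, so $\sigma$ is a robust loss kernel.

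**Lemma 9.** *Suppose that:*

- *(i) there is $c>0$ such that $\sum_j\pi_{yj}\,p_jv(p_j)-\pi_-v(p_l)\ge c\,p_y$ for all probability vectors $p$ and all $l\ne y$;*
- *(ii) $\sum_jV(q_j)=V(1)$ for every probability vector $q$ with $K-1$ entries.*

*Then, on every separable dataset, gradient descent from zero with kernel $\sigma$ and a small constant step size satisfies*

$$
\liminf_t\ \mathrm{acc}(w_t)\ge\frac{V(1/K)/V(1)-\pi_-}{\pi_+-\pi_-}.
$$

*Proof.* The method is gradient ascent on

$$
J(w)=\sum_{i,j}\mu_i\pi_{y_ij}V(p_{ij}).
$$

This function and its first two derivatives are bounded. For a small step size, the steps have length at most $M$, we have $J(w_t)\ge J(0)=V(1/K)$, and $\nabla J(w_t)\to0$.

For $l\ne y$, the derivative of $\sum_j\pi_{yj}V(p_j)$ with respect to logit $l$ is

$$
p_l\Big(\pi_-v(p_l)-\sum_j\pi_{yj}p_jv(p_j)\Big)\le-c\,p_lp_y.
$$

The derivatives with respect to all $K$ logits sum to zero. If $w^*$ separates the data with logit gaps at least $\gamma>0$, it follows that

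$$
\langle\nabla J(w),w^*\rangle\ge c\gamma\sum_i\mu_i\,p_{iy_i}(1-p_{iy_i}).
$$

Hence each $p_{iy_i}$ approaches the set $\{0,1\}$. Near $1$, the point is classified correctly and contributes $\pi_+V(1)+o(1)$ to $J$ per unit mass. Near $0$, it is misclassified and contributes $\pi_-V(1)+o(1)$, by (ii). So, as $t\to\infty$,

$$
V(1/K)\le J(w_t)=V(1)\big(\pi_-+(\pi_+-\pi_-)\,\mathrm{acc}(w_t)\big)+o(1).\qquad∎
$$

**Any number of classes.** Take $v\equiv1$, which gives the mean error kernel. The left side of (i) equals $(\pi_+-\pi_-)p_y$, and (ii) is immediate. Since $\pi_+-\pi_-=1-K\pi_-$, Lemma 9 gives accuracy $1/K$.

For the remaining cases, take $0<\beta\le\frac12$ and $\nu>0$, and let

$$
v(p)=\frac{1-\beta}{p+\nu}+\frac{\beta}{1-p+\nu}.
$$

Then $p\,v(p)$ is increasing. Integration shows that $V(q)/V(1)\to1-\beta$ as $\nu\downarrow0$, for each fixed $q\in(0,1)$.

**Two classes.** Choose $\beta\in(\lambda,\frac12)$. Condition (ii) is trivial. We have $v(p)\ge\beta\,(v(p)+v(1-p))$, so the left side of (i) is

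$$
p_y\big((1-\lambda)v(p_y)-\lambda v(1-p_y)\big)\ge(\beta-\lambda)\,p_y\big(v(p_y)+v(1-p_y)\big).
$$

Thus (i) holds. As $\nu\downarrow0$, the guarantee of Lemma 9 tends to $(1-\beta-\lambda)/(1-2\lambda)$. Letting $\beta\downarrow\lambda$ gives $\mathcal A(2,\lambda)=1$.

**Three classes.** Choose $\beta=\frac12$. Then $v(p)=v(1-p)$, which gives (ii). Let $j$ be the class other than $y$ and $l$. Then $v(p_j)=v(p_l+p_y)$, and the left side of (i) equals

$$
\pi_+p_yv(p_y)-\pi_-\Big[p_yv(p_l)+p_j\big(v(p_l)-v(p_l+p_y)\big)\Big].
$$

The bracket is at most $(\max v+\max|v'|)\,p_y$. For fixed $\nu$, condition (i) therefore holds for all sufficiently small $\lambda$. Hence

$$
\liminf_{\lambda\downarrow0}\mathcal A(3,\lambda)\ge V(1/3)/V(1).
$$

The right side tends to $\frac12$ as $\nu\downarrow0$, which matches Theorem 3. ∎
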